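\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Thickness and shape optimization of clamped plates with boundary observation: a sharp Dini condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We minimize $\frac12\int_{\partial\Omega}|\Delta y|^2$, where $y$ is the deflection of a clamped plate, jointly in the shape and the thickness. The plates are smooth, contain a given region, lie in a bounded holdall, and may have any number of holes of diameter at least $\ell>0$. The thickness lies between two positive constants and has a prescribed concave modulus of continuity $\omega$. For a uniform nonzero load, and when the holdall contains a disc surrounding the given region, the optimal value is positive if and only if $\int_0^1\omega(t)\,dt/t<\infty$. The lower bound needs no control of curvature or perimeter. If the integral diverges, an explicit and uniformly small perturbation of the circular plate has arbitrarily small cost. A second example shows that the restriction on the holes cannot be dropped.

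\vspace{2mm}
\noindent\textbf{MSC 2020:} 49Q10; 35J40; 74K20
\end{abstract}

\section{Introduction}

The optimal design of plates has been studied along two lines. In the first, the domain is given and the thickness is unknown, see \cite{ALST} and \cite{NST}, Ch.~6. In the second, the domain varies, see \cite{SZ}. Murea and Tiba \cite{MT} gave a method of the second kind, able to open and close holes, for the clamped plate equation $\Delta(h^3\Delta y)=f$ and for costs depending on the boundary values of $\Delta y$. Their computations use uniform loads and the cost $\frac12\int_{\partial\Omega}|\Delta y|^2$. Their model allows a measurable thickness $h$, but the analysis is carried out for $h\equiv1$. They propose the simultaneous optimization of thickness, shape and topology as a subject for further work (\cite{MT}, Section 3).

We determine how much freedom the thickness can be given before this combined problem degenerates. Suppose that the holes have a minimal diameter and that the thickness is bounded above and below and has a Dini modulus of continuity. Then the cost has a positive lower bound, for every bounded nonnegative load acting on the prescribed part of the plate. For every concave modulus that is not Dini, the cost of the uniformly loaded circular plate can be reduced to almost nothing by changes of its outline and thickness that are as small as we wish in the uniform norm. Neither kind of change can do this alone.

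Lower bounds for such boundary integrals classically come from the identity of Rellich \cite{Re}, which requires control of $\nabla h$, see Remark \ref{r3.5}. The $L^2$ theory of Dahlberg, Kenig and Verchota \cite{DKV} concerns constant coefficients, and its constants depend on the Lipschitz character of the domain. We prove instead that the cost controls the bending energy in every boundary layer, uniformly over the admissible shapes. The proof uses the identity behind the planar monotonicity formula of Dipierro, Karakhanyan and Valdinoci \cite{DiKV}, Theorem 1.12, see also Lamboley and Nahon \cite{LN}. Those papers study minimizers of free boundary problems, whereas our domains satisfy no optimality condition. For related blow-up and monotonicity arguments outside connected sets, in plane elasticity, we refer to \cite{BCL}, \cite{LLN}.

The main example combines two ideas from fracture mechanics. On a cycloidal surface the stress concentrates at the cusps (Chiu and Gao \cite{CG}), and a softer zone can shield a crack tip (Hutchinson \cite{Hu}). We spread the shielding over many scales by means of an exact quadrature formula.

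Section 2 states the problem and the main result. The lower bound is proved in Section 3. Section 4 contains the example for moduli that are not Dini, and Section 5 discusses small holes.

\section{Preliminaries and statement of the problem}

Let $D\subset\mathbb R^2$ be a bounded domain and $E$ a nonempty open set with $\overline E\subset D$. We fix $\ell\in(0,1]$, numbers $0<m<1<M$, and a modulus $\omega$. By this we mean a continuous, concave, nondecreasing function on $[0,\infty)$ that vanishes exactly at $0$. In particular, $\omega(t)/t$ is nonincreasing.

The family $\mathcal O_\ell$ consists of the $\mathcal C^\infty$ domains $\Omega$ with $E\subset\Omega$ and $\overline\Omega\subset D$, such that every component of $\mathbb R^2\setminus\Omega$ has diameter at least $\ell$. The admissible thicknesses are
\[
\mathcal H_\omega=\{h\in\mathcal C^\infty(\overline D);\ m\le h\le M,\ |h(x)-h(x')|\le\omega(|x-x'|)\}.
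\]
For $f\in L^\infty(D)$, the state $y\in H^2_0(\Omega)$ and the cost are given by
\begin{gather}
\Delta(h^3\Delta y)=f\ \text{ in }\Omega,\qquad y=\partial_{\mathbf n}y=0\ \text{ on }\partial\Omega,\label{2.1}\\
J(\Omega,h)=\frac12\int_{\partial\Omega}|\Delta y|^2\,d\sigma.\label{2.2}
\end{gather}
By \cite{ADN}, $y\in W^{4,p}(\Omega)$ for all $p<\infty$. Hence $y\in\mathcal C^3(\overline\Omega)$ and \eqref{2.2} is well defined. The modulus is called Dini if
\begin{equation}\label{2.3}
I(r)=\int_0^r\frac{\omega(t)}t\,dt<\infty\quad\text{for }r>0.
\end{equation}

\begin{theorem}\label{t2.1}
Let $f$ be a nonzero constant, and assume that $\overline E\subset B$ and $\overline B\subset D$ for some open disc $B$. Then
\[
\inf\{J(\Omega,h);\ \Omega\in\mathcal O_\ell,\ h\in\mathcal H_\omega\}>0
\]
if and only if $\omega$ is Dini.
\end{theorem}

By linearity we may take $f=1$, and the result follows from Theorems \ref{t3.4} and \ref{t4.1}.

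We put $a=h^{-3}$ and $w=h^3\Delta y$. Then $a$ has modulus $C\omega$, and
\begin{equation}\label{2.4}
\Delta y=aw,\qquad\Delta w=f\quad\text{in }\Omega.
\end{equation}
Let $K=\mathbb R^2\setminus\Omega$ and $d=\operatorname{dist}(\cdot,K)$, and extend $y,w$ by zero outside $\overline\Omega$. Until the end of Section 3, constants depend only on $D,\ell,m,M,\omega,\|f\|_\infty$, unless indicated otherwise. For instance, $\|y\|_{H^2}\le C$.

If $x_0\in K$ and $\rho\le\ell/2$, some arc in $K$ joins $x_0$ to the circle $\partial B_\rho(x_0)$. So every Lipschitz function $u$ vanishing on $K$ has a zero on this circle, and
\begin{equation}\label{2.5}
\int_{\partial B_\rho(x_0)}u^2\le C\int_{\partial B_\rho(x_0)}|\partial_\vartheta u|^2\le C\rho^2\int_{\partial B_\rho(x_0)}|\nabla u|^2
\end{equation}
for almost all such $\rho$, where $\vartheta$ is the polar angle. This applies to $y$ and to its first derivatives. Using the discs of radius $2r$ centered at a maximal $r$-separated subset of $\partial\Omega$, we also get
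\begin{equation}\label{2.6}
\int_{\{d<r\}}u^2\le Cr^2\int_\Omega|\nabla u|^2,\qquad r\le\ell/4.
\end{equation}

\section{The lower bound under the Dini condition}

In this section $\omega$ is Dini, $\Omega\in\mathcal O_\ell$, $h\in\mathcal H_\omega$ and $r_0=\ell/100$. The cost and the effect of the variable thickness are collected in the finite measure
\begin{equation}\label{3.1}
\mu(A)=\int_{A\cap\partial\Omega}w^2\,d\sigma+\int_{A\cap\Omega}\frac{\omega(d)}d\left(|D^2y|^2+d^2|\nabla w|^2\right)dx.
\end{equation}
For a vector field $V$ and a function $\theta$, we define
\begin{align*}
S(y;V)&=\int\Delta y\left(2\nabla V:D^2y+\Delta V\cdot\nabla y-\tfrac12\Delta y\,\dv V\right)dx,\\
T(y;\theta)&=\int\Delta y\,\Delta(\theta y)\,dx.
\end{align*}
In the next two lemmas, $x_0\in K$, $0<\rho\le r_0$ and
\[
A=\{e^{-2}\rho<|x-x_0|<e^2\rho\},\qquad A'=\{e^{-1}\rho<|x-x_0|<e\rho\}.
\]

\begin{lemma}\label{l3.1}
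Let $V,\theta$ be of class $\mathcal C^2(\overline\Omega)$, supported in $A$, with $\rho^k|D^kV|\le1$ and $\rho^{k+1}|D^k\theta|\le1$ for $k=0,1,2$. Then
\[
|S(y;V)|+|T(y;\theta)|\le C\left(\mu(A)+\rho^4\right).
\]
\end{lemma}

\begin{proof}
Since $d\le e^2\rho$ in $A$, we have
\begin{equation}\label{3.2}
\omega(1)\int_A|D^2y|^2\le\frac{\omega(\rho)}\rho\int_A|D^2y|^2\le C\mu(A).
\end{equation}
On $\partial\Omega$, the function $\psi=V\cdot\nabla y$ satisfies $\psi=0$ and $\partial_{\mathbf n}\psi=aw\,V\cdot\mathbf n$. Green's formula gives
\[
\int_\Omega w\Delta\psi=\int_\Omega f\psi+\int_{\partial\Omega}aw^2V\cdot\mathbf n.
\]
We expand $\Delta\psi$ and integrate the term $wV\cdot\nabla(aw)$ by parts. The boundary integrals cancel, and
\begin{equation}\label{3.3}
\int_\Omega w\left(2\nabla V:D^2y+\Delta V\cdot\nabla y-\tfrac12\Delta y\,\dv V\right)
=\int_\Omega f\psi+\frac12\int_\Omega a\,\dv(w^2V).
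\end{equation}
Moreover, $\int_\Omega w\Delta(\theta y)=\int_\Omega f\theta y$. By \eqref{2.5} and \eqref{3.2}, the two integrals containing $f$ are bounded by $C\rho^2\|D^2y\|_{L^2(A)}\le C(\rho^4+\mu(A))$.

Let $\tilde a=\sum a(x_Q)\varphi_Q$, where $(\varphi_Q)$ is a Whitney partition of unity of $\Omega$ and $x_Q$ are the centers of the squares. Then $|a-\tilde a|+d|\nabla\tilde a|\le C\omega(d)$, and
\[
\int_\Omega a\,\dv(w^2V)=\int_{\partial\Omega}aw^2V\cdot\mathbf n-\int_\Omega w^2V\cdot\nabla\tilde a+\int_\Omega(a-\tilde a)\dv(w^2V).
\]
Each term on the right is bounded by $C\mu(A)$.

Finally, let $a_0$ be a value of $a$ in $A\cap\Omega$. We multiply \eqref{3.3} and the identity for $\theta$ by $a_0$, and replace the factor $a_0w$ on the left by $\Delta y$. The error is at most $C\rho^{-1}\omega(\rho)\int_A|D^2y|^2\le C\mu(A)$.
\end{proof}

\begin{lemma}\label{l3.2}
For every $\eta>0$ there is $C_\eta$ such that
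\begin{align}
\int_{A'}|D^2y|^2&\le\eta\int_A|D^2y|^2+C_\eta\int_Aw^2,\label{3.4}\\
\int_{A'}|D^2y|^2&\le\eta\int_A|D^2y|^2\nonumber\\
&\quad+C_\eta\Big(\rho^{-4}\int_A|(x-x_0)\cdot\nabla y-2y|^2+\rho\mu(A)+\rho^5\Big).\label{3.5}
\end{align}
\end{lemma}

\begin{proof}
Suppose that one of the inequalities fails with $C_\eta=n$, for some $\Omega,h,f,x_0,\rho$ depending on $n$. Put $y_n(x)=y(x_0+\rho x)/(\Lambda\rho^2)$ and $K_n=(K-x_0)/\rho$. From now on $A,A'$ denote the rescaled annuli, and $\mu_n$ is the $\mu$-measure of the original annulus $A$. We choose $\Lambda>0$ so that $\int_{A'}|D^2y_n|^2=1$.

Then $\int_A|D^2y_n|^2\le1/\eta$. By \eqref{2.5}, on a subsequence, $y_n\to u$ weakly in $H^2(A)$, strongly in $H^1(A)$ and uniformly. We may also assume that $K_n\cap\overline A$ has a Hausdorff limit $K_\infty$. This set meets every circle in $A$ centered at $0$.

Let $z\in K_\infty\cap A$, and take $z_n\in K_n$ with $z_n\to z$. Then $u(z)=0$. By \eqref{2.5} at $z_n$ and Fatou's lemma, $|\nabla u|^2|x-z|^{-2}$ is integrable near $z$. Hence $\nabla u(z)=0$ if $\nabla u$ is continuous.

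If \eqref{3.4} fails, then $\Delta y_n\to0$ in $L^2(A)$. So $u$ is harmonic and has uncountably many critical points, and therefore $u=0$. The interior estimate for the Laplacian gives $y_n\to0$ in $H^2(A')$, a contradiction.

Suppose now that \eqref{3.5} fails. Then $x\cdot\nabla u=2u$, $\mu_n/(\Lambda^2\rho)\to0$ and $\rho^3/\Lambda^2\to0$. Lemma \ref{l3.1} gives
\begin{equation}\label{3.6}
S(y_n;V)\to0,\qquad T(y_n;\theta)\to0\qquad\text{for }V,\theta\text{ of class }\mathcal C_c^\infty(A).
\end{equation}
The rescaled load is $O(\rho^2/\Lambda)$ and tends to zero. The oscillation of the thickness on the annulus also tends to zero, because $\omega(\rho)\le C\mu_n/(\Lambda^2\rho)$ by \eqref{3.2}. Consequently $\Delta^2u=0$ in $A\setminus K_\infty$.

We can write $u=|x|^2v(\vartheta)$ with $v\in H^2(\mathbb S^1)\subset\mathcal C^1(\mathbb S^1)$. Let $Z\ne\emptyset$ be the closure of the set of arguments of the points of $K_\infty\cap A$. Then $v=v'=0$ on $Z$. On each component of $\mathbb S^1\setminus Z$ we have $v''''+4v''=0$, hence $\int v''^2=4\int v'^2$. By Wirtinger's inequality, $v$ vanishes on the components shorter than $\pi/2$. Thus $u$ is supported in at most four sectors. In each of them it is biharmonic, smooth up to the sides and clamped on the sides.

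It follows that $T(u;\theta)=0$. Comparison with \eqref{3.6} gives $\int\theta|\Delta y_n|^2\to\int\theta|\Delta u|^2$, so $y_n\to u$ strongly in $H^2_{loc}(A)$. In particular, $u\not\equiv0$ and $S(u;V)=0$.

In a sector where $u\not\equiv0$, the function $\Delta u=v''+4v$ is affine in $\vartheta$. It is not identically zero, since $v$ has zero Cauchy data at the ends. So it has a limit $\beta_+\ne0$ on one of the sides. We may assume that this side lies on the positive $x_1$ axis and is approached from above. Let $\beta_-$ be the limit of $\Delta u$ from below. Take $V$ supported near a point of this side, and use \eqref{3.3}, with $a=1$ and $f=0$, above and below the axis. We obtain
\[
0=S(u;V)=\tfrac12(\beta_-^2-\beta_+^2)\int_{\{x_2=0\}}V_2\,dx_1.
\]
Hence $\beta_-\ne0$, and the angle $0$ is isolated in $Z$. Therefore the side contains a point $z\in K_\infty\cap A$. For a small $\delta>0$, the disc $B_{6\delta}(z)$ lies in $A$ and meets $K_\infty$ only on the axis.

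The set $K_n\cap B_{5\delta}(z)$ lies in a strip $\{|x_2|<\epsilon_n\}$, with $\epsilon_n\to0$. It contains an arc from a point $z_n\to z$ to $\partial B_{4\delta}(z_n)$. On a subsequence, these arcs join the vertical sides of one fixed open square $U$, of side $2\delta$ and center $z\pm(2\delta,0)$. The component $U_n$ of $U\setminus K_n$ that contains $U\cap\{x_2>\epsilon_n\}$ therefore does not meet $\{x_2<-\epsilon_n\}$.

For $V$ of class $\mathcal C_c^\infty(U)$, the field $V\mathbf 1_{U_n}$ is smooth up to the boundary of the rescaled domain, with the same bounds as $V$. Lemma \ref{l3.1} applies to it, and the strong convergence gives
\[
0=\lim S(y_n;V\mathbf 1_{U_n})=-\tfrac12\beta_+^2\int_{\{x_2=0\}}V_2\,dx_1.
\]
This contradicts $\beta_+\neq0$.
\end{proof}

\begin{proposition}\label{p3.3}
There is $\gamma\in(0,1)$ such that, for $x_0\in\partial\Omega$ and $0<\rho\le r\le r_0$,
\[
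\frac1{\rho^2}\int_{B_\rho(x_0)}|D^2y|^2\le C\Big(\frac\rho r\Big)^\gamma\frac1{r^2}\int_{B_{2r}(x_0)}|D^2y|^2+C\frac{\mu(B_{2r}(x_0))}\rho+Cr^3.
\]
\end{proposition}

\begin{proof}
We may assume $\rho\le e^{-10}r$. We place the origin at a point $z\in K\cap B_\rho(x_0)$, to be chosen at the end. Write
\[
t=\log|x|,\quad t_1=\log r,\quad y=e^{2t}v(t,\vartheta),\quad H(t)=\int_0^{2\pi}|D^2y|^2d\vartheta.
\]
The function $H$ is bounded, by a constant that may depend on $\Omega$ and $h$. By \eqref{2.5}, for $t<t_1$ the squared $L^2(d\vartheta)$ norms of $v$ and of its derivatives up to order two are at most $CH(t)$. Since $v_t=|x|^{-2}(x\cdot\nabla y-2y)$ vanishes on $K$, we also have $\int v_t^2d\vartheta\le C\int v_{t\vartheta}^2d\vartheta$.

For $\phi\in\mathcal C_c^\infty(\mathbb R)$, take $V=\phi(t)x/|x|^2$ and $\theta=-2\phi(t)/|x|^2$, so that $V\cdot\nabla y+\theta y=\phi v_t$. Let $L=\partial_t^2+\partial_\vartheta^2$. If $y$ is any smooth function on the plane, then
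\[
S(y;V)+T(y;\theta)=\int\Delta y\,\Delta(\phi v_t)\,dx=\iint(Lv+4v_t+4v)L(\phi v_t)\,dt\,d\vartheta.
\]
Integration by parts turns this into
\begin{align}
S(y;V)+T(y;\theta)={}&-4\iint\phi\,(v_{tt}^2+v_{t\vartheta}^2)+\iint\phi''(v_tLv+2v_t^2)\nonumber\\
&+\iint\phi'\left(2v_{tt}Lv-\tfrac12(Lv)^2+2v_\vartheta^2-2v_t^2\right).\label{3.7}
\end{align}
By density, \eqref{3.7} holds for all $y\in H^2(\mathbb R^2)$, in particular for our state.

For $\gamma\in(0,1)$, put $\phi_0(t)=1/\cosh(\gamma(t-\log\rho))$. Then $|\phi_0'|+|\phi_0''|\le C\gamma\phi_0$, and the values of $\phi_0$ on any unit interval are comparable. Define
\[
X=\int_{-\infty}^{t_1}\phi_0H\,dt<\infty,\qquad
Y=\frac{\phi_0(t_1)}{r^2}\int_{B_r}|D^2y|^2+\int_{B_r}\frac{\phi_0(\log|x|)}{|x|}\,d\mu+r^3.
\]
In \eqref{3.7}, let $\phi$ be $\phi_0$ times a cutoff that equals $1$ on $[-n,t_1-5]$ and is supported in $[-n-1,t_1-4]$. A partition of unity in $t$ and Lemma \ref{l3.1} bound the left side by $CY$. The range $t_1-5<t<t_1$ is controlled by the first term of $Y$. The error from the lower cutoff disappears as $n\to\infty$, because $H$ is bounded. Thus
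\[
\iint_{\{t<t_1\}}\phi_0v_t^2\le C(\gamma X+Y).
\]
Next we use \eqref{3.5} with the radii $e^k$, $k=t_1-2,t_1-3,\dots$, multiply by $e^{-2k}\phi_0(k)$ and add. This gives
\[
X\le C\eta X+C_\eta(\gamma X+Y),
\]
with constants independent of $\gamma$. We fix first $\eta$ and then $\gamma$ small, and obtain $X\le CY$.

The left side in the statement is at most $CX$, since $B_\rho(x_0)\subset B_{2\rho}(z)$. Also $B_r(z)\subset B_{2r}(x_0)$ and $\phi_0(t_1)\le2(\rho/r)^\gamma$. It remains to estimate the middle term of $Y$. With $s=|z-x_0|$, it is at most
\[
2\rho^{-\gamma}\int_{B_r(z)}|x-z|^{\gamma-1}d\mu\le2\rho^{-\gamma}\int_{B_{2r}(x_0)}\big||x-x_0|-s\big|^{\gamma-1}d\mu.
\]
The mean of the last expression over $s\in(0,\rho)$ is at most $C\mu(B_{2r}(x_0))/\rho$. Every such $s$ is realized by some $z\in K$, so a suitable choice of $z$ ends the proof.
\end{proof}

\begin{theorem}\label{t3.4}
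Let $\omega$ be Dini and $f\in L^\infty(D)$.

i) For all $\Omega\in\mathcal O_\ell$, $h\in\mathcal H_\omega$ and $r>0$,
\begin{equation}\label{3.8}
\int_{\{d<r\}}|D^2y|^2\le C\left(rJ(\Omega,h)+r^2\right).
\end{equation}

ii) If $f\ge0$ and $\int_Ef>0$, then $J$ has a positive infimum on $\mathcal O_\ell\times\mathcal H_\omega$.
\end{theorem}

\begin{proof}
Let $\mathcal E(r)$ be the left side of \eqref{3.8} and $\mathcal M(r)=\mu(\{d<r\})$. Fix $r\le r_0$ and $\lambda\in(0,1/2)$. Let $\nu$ be the restriction to $\{d<2r\}$ of the measure
\[
\lambda^\gamma r^{-2}|D^2y|^2dx+(\lambda r)^{-1}\mu.
\]
Take $\chi\in\mathcal C_c^\infty(B_4)$ with $0\le\chi\le1$ and $\chi=1$ on $B_3$, and set
\[
b(x)=C_0\Big(r^3+\int\chi^2\Big(\frac{x-x'}r\Big)d\nu(x')\Big)^{1/2}.
\]
If $\operatorname{dist}(x,\partial\Omega)\le\lambda r$, we apply Proposition \ref{p3.3} at a nearest boundary point, with $\rho=2\lambda r$. It bounds the mean of $w^2$ on $B_{\lambda r}(x)$ by $CC_0^{-2}b(x)^2$. We fix $C_0$ large. The mean value inequality for $\Delta w=f$ and Fubini's theorem give, respectively,
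\begin{equation}\label{3.9}
|w|\le b\ \text{ on }\{d=\lambda r\},\qquad\int_{\{d\le\lambda r\}}w^2\le C\int_{D'}b^2,
\end{equation}
where $D'$ is the $1$-neighborhood of $D$. By the Cauchy--Schwarz inequality,
\[
\int_{D'}\left(b^2+r^2|\nabla b|^2\right)\le C\left(r^2\nu(\mathbb R^2)+r^3\right).
\]

Let $u=(|w|-b)_+$ on $\{d>\lambda r\}$ and $u=0$ elsewhere. By \eqref{3.9}, $u\operatorname{sign}w$ is Lipschitz, with compact support in $\Omega$. Using it as a test function in $\Delta w=f$, we get $\int|\nabla u|^2\le C\int_{D'}|\nabla b|^2+C$. Now \eqref{2.6} and \eqref{3.9} yield
\begin{equation}\label{3.10}
\int_{\{d<r\}}w^2\le C\lambda^\gamma\mathcal E(2r)+C\lambda^{-1}r\mathcal M(2r)+Cr^2.
\end{equation}

We add the inequalities \eqref{3.4} over $\rho=re^{-k}$, $k\ge0$, and over $x_0$ in a maximal $r$-separated subset of $\partial\Omega$. This gives
\[
\mathcal E(r)\le C\eta\,\mathcal E(8r)+C_\eta\int_{\{d<8r\}}w^2.
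\]
We insert \eqref{3.10} and choose first $\eta$, then $\lambda$, so that
\begin{equation}\label{3.11}
\mathcal E(r)\le2^{-10}\mathcal E(16r)+Cr\mathcal M(16r)+Cr^2,\qquad r\le r_0/8.
\end{equation}

Take any $J'>J(\Omega,h)$ and put $Q=\sup_{r>0}\mathcal E(r)/(rJ'+r^2)$. This is finite because $\Omega$ is smooth and $D^2y$ is bounded. The interior gradient estimate bounds $d^2|\nabla w|^2$ at $x$ by $Cd^4$ plus $C$ times the mean of $w^2$ on $B_{d(x)/2}(x)$. With Fubini's theorem we obtain, for $R\le1$ and $R_k=2^{-k}R$,
\begin{align}
\mathcal M(R)&\le CJ'+C\sum_{k\ge0}\frac{\omega(R_k)}{R_k}\mathcal E(2R_k)+CR^3\nonumber\\
&\le CJ'+CQ\,I(R)(J'+R)+CR^3.\label{3.12}
\end{align}
Since $I(R)\to0$ as $R\to0$, \eqref{3.11} and \eqref{3.12} give a constant $r_1>0$ such that
\[
\frac{\mathcal E(r)}{rJ'+r^2}\le\frac Q2+C\qquad\text{for }r\le r_1.
\]
For $r>r_1$ the quotient is at most $C/r_1^2$. Hence $Q\le C$, and i) follows on letting $J'\to J$.

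For ii), we return to arbitrary $\lambda$ and $r$. By \eqref{3.8} and \eqref{3.12},
\[
\sup b^2\le C\lambda^\gamma+C\lambda^{-1}\left(I(2r)+r^2+J/r\right).
\]
Suppose that $\inf J=0$ and let $\epsilon>0$. Choosing $\lambda$, then $r$, then $(\Omega,h)$, we achieve $b\le\epsilon$. Since $f\ge0$, the function $w$ is subharmonic in $\Omega$. So \eqref{3.9} gives $w\le\epsilon$ on $\{d\ge\lambda r\}$, and then $\int w_+\le C\epsilon$. But $\int aw=\int\Delta y=0$, so $\int|w|\le C\epsilon$.

Fix in advance $\varphi\in\mathcal C_c^\infty(E)$ with $\int f\varphi>0$. Then
\[
\int f\varphi=\int w\Delta\varphi\le C\epsilon\|\Delta\varphi\|_\infty,
\]
which is false for small $\epsilon$.
\end{proof}

\begin{remark}\label{r3.5}
For constant $f$, identity \eqref{3.3} with $V=x$ is Rellich's formula
\[
\int_{\partial\Omega}aw^2\,x\cdot\mathbf n\,d\sigma=\int_\Omega(6a+x\cdot\nabla a)w^2\,dx.
\]
It gives a lower bound when $6a+x\cdot\nabla a$ is uniformly positive. Theorem \ref{t3.4} needs no bound on $\nabla a$ and no smallness of $\omega$ or $M/m$. Its constants come from a compactness argument and are not explicit.
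\end{remark}

\section{Vanishing cost without the Dini condition}

\begin{theorem}\label{t4.1}
Let $f$ be constant, let $B$ be a disc, and assume that $\omega$ is not Dini. For every $\epsilon>0$ there are a Jordan domain $\Omega$ with analytic boundary and a positive $h\in\mathcal C^\infty(\mathbb R^2)$ such that:

i) $\Omega$ lies between two discs concentric with $B$ whose radii differ from that of $B$ by at most $\epsilon$, and its perimeter is at most twice that of $B$;

ii) $h=1$ outside a compact subset of $\Omega$, $|h-1|\le\epsilon$, and $h$ has modulus $\epsilon\omega$;

iii) $J(\Omega,h)\le\epsilon$.
\end{theorem}

\begin{proof}
By scaling, $B$ is the unit disc of $\mathbb C$ and $f=1$. It suffices to prove the statement for small $\epsilon$, with $C\epsilon$ in place of $\epsilon$. All constants in this proof are absolute. We prescribe $\Omega$ and $w$ first, and then find the thickness.

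\medskip
\noindent\textbf{The domain.}
Since $\omega$ is not Dini, $\omega(t)/t\to\infty$ as $t\to0$. We choose an integer $N$ such that $\alpha=1/N$ satisfies
\[
\alpha\le\epsilon^2\omega(\alpha)\le\epsilon^2.
\]
The divergence of \eqref{2.3} also gives $s_0\in(0,1/8)$ with
\begin{equation}\label{4.1}
\epsilon^2\int_{s_0}^{1/8}\omega(\alpha s^2)\frac{ds}s=1-\epsilon.
\end{equation}
Put $\kappa_0=1-s_0$ and
\[
F(\zeta)=\zeta-\frac{\kappa_0\zeta^{N+1}}{N+1},\qquad q=\zeta^N,\qquad g=F'(\zeta)=1-\kappa_0q.
\]
As $\operatorname{Re}F'>0$ on $\overline B$, the map $F$ is univalent near $\overline B$. The domain $\Omega=F(B)$ satisfies i), because $|F-\zeta|<\alpha$ and $|F'|\le2$. We regard functions of $q$ as functions of $x=F(\zeta)\in\Omega$, and define their moments by
\[
\langle\Theta\rangle_n=\frac1\pi\int_{|q|<1}\Theta(q)\,q^n|q|^{2\alpha-2}\,dA(q),\qquad n\ge0,
\]
where $dA$ is area measure.

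Let $a>0$ and $w$ be real functions of $q$, smooth on $\overline\Omega$, such that
\begin{equation}\label{4.2}
\Delta_xw=1,\qquad\langle aw|g|^2\rangle_n=0\quad\text{for all }n\ge0.
\end{equation}
The integral $\int_\Omega aw\,\zeta^jdx$ equals $\pi\alpha\langle aw|g|^2\rangle_n$ if $j=Nn$, and it vanishes by symmetry for the other $j\ge0$. Let $y$ solve $\Delta y=aw$ with $y=0$ on $\partial\Omega$. By Green's formula, the real function $\partial_{\mathbf n}y$ is orthogonal to all $\zeta^j$, so it is zero. Thus $y$ is the state for $h=a^{-1/3}$. We now construct a solution of \eqref{4.2}.

\medskip
\noindent\textbf{The function $w$.}
Let $\nu$ be the measure on $[s_0,1/8]$ with an atom of mass $\epsilon$ at $s_0$ and with density $\epsilon^2\omega(\alpha s^2)/s$ elsewhere. By \eqref{4.1}, it has mass one. Writing $\kappa=1-s$, we define the positive harmonic functions
\[
P_\kappa(q)=\frac{1-\kappa^2|q|^2}{|1-\kappa q|^2}=1+2\operatorname{Re}\sum_{k\ge1}\kappa^kq^k,\qquad W=\int P_\kappa\,d\nu(s).
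\]
The series gives $\langle P_\kappa q^j\bar q^{\,l}\rangle_0=\kappa^{|j-l|}/(\max(j,l)+\alpha)$. Hence $\alpha\langle W|g|^2\rangle_0=1+O(\alpha)$ and, for $n\ge1$,
\begin{align*}
\langle P_\kappa|g|^2\rangle_n
&=-(\kappa_0-\kappa)\kappa^{n-1}\Big(\frac1{n+\alpha}-\frac{\kappa_0\kappa}{n+1+\alpha}\Big)\\
&=-\frac{\kappa_0-\kappa}{\kappa^{1+\alpha}}\int_0^\kappa t^{n+\alpha-1}(1-\kappa_0t)\,dt.
\end{align*}
We obtain the quadrature formula
\begin{equation}\label{4.3}
\langle W|g|^2\rangle_n=-\int_0^{\kappa_0}t^np(t)\,dt,\qquad n\ge1,
\end{equation}
where
\[
p(t)=t^{\alpha-1}(1-\kappa_0t)\int_{\{s<1-t\}}\frac{s-s_0}{(1-s)^{1+\alpha}}\,d\nu(s).
\]
The atom does not contribute to $p$, and $1-\kappa_0t\le2(1-t)$ for $t\le\kappa_0$. Therefore
\begin{equation}\label{4.4}
0\le p(t)\le C\epsilon^2t^{-1}(1-t)^2\omega\big(\alpha(1-t)^2\big).
\end{equation}

The solution of $-\Delta\tau=1$ in $\Omega$, $\tau=0$ on $\partial\Omega$, is given by
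\[
4\tau=(1-|q|^{2\alpha})\Big(1-\frac{2\kappa_0\operatorname{Re}q}{N+1}\Big)+\frac{\kappa_0^2(1-|q|^{2+2\alpha})}{(N+1)^2},
\]
since this expression plus $|F|^2$ is harmonic. We have $0\le\tau\le C\alpha\log(1/|q|)$. So $\langle\tau|g|^2\rangle_n=O(\alpha)$ for $n=1,2$, and by the formula these moments vanish for $n\ge3$. Comparison with the discs of radii $1\pm\alpha$ gives $\alpha\langle\tau|g|^2\rangle_0=\frac1\pi\int_\Omega\tau=\frac18+O(\alpha)$. We set
\[
w=cW-\tau,\qquad c=\frac{\langle\tau|g|^2\rangle_0}{\langle W|g|^2\rangle_0}=\frac18+O(\alpha).
\]
Then $\Delta w=1$ and $\langle w|g|^2\rangle_0=0$.

\medskip
\noindent\textbf{The thickness.}
Let $\varphi_t$ be the standard radial mollifier of mass one, with center $t$ and radius $(1-t)/8$. Put
\[
b_1(q)=\pi c\,|q|^{2-2\alpha}\int_{1/4}^{\kappa_0}\varphi_t(q)p(t)\,dt.
\]
By the mean value property, $\langle b_1\rangle_n=c\int_{1/4}^{\kappa_0}t^np\,dt$. In view of \eqref{4.3}, the real numbers $c_n=-\langle w|g|^2+b_1\rangle_n$ are
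\[
c_0=-c\int_{1/4}^{\kappa_0}p\,dt,\qquad c_n=c\int_0^{1/4}t^np\,dt+\langle\tau|g|^2\rangle_n\quad(n\ge1).
\]
Hence $|c_n|\le C\epsilon^2\omega(\alpha)4^{-n}$. Fix a smooth radial function $\psi$ of mass one, supported in $\{1/2<|q|<3/4\}$, and put
\[
b_2(q)=\pi|q|^{2-2\alpha}\psi(q)\operatorname{Re}\Big(c_0+2\sum_{n\ge1}c_nq^{-n}\Big).
\]
Then $\langle b_2\rangle_n=c_n$ and $\|b_2\|_{\mathcal C^1}\le C\epsilon^2\omega(\alpha)$. With $b=b_1+b_2$, all the moments of $w|g|^2+b$ vanish.

The support $\Sigma$ of $b$ is compact in $\{1/8\le|q|<1\}$. On the support of $\varphi_t$, both $1-|q|$ and $|g|$ are comparable to $1-t$. They are thus comparable to each other on $\Sigma$, and \eqref{4.4} gives
\begin{equation}\label{4.5}
|b|+|g||\nabla_qb|\le C\epsilon^2|g|\,\omega(\alpha|g|^2).
\end{equation}
On $\Sigma$ we have $W\ge\epsilon P_{\kappa_0}\ge\epsilon/(C|g|)$, and $|\nabla_qW|\le CW/|g|$ by Harnack's inequality. Moreover, $\tau+|\nabla_q\tau|\le C\alpha\le C\epsilon^2$ there. For small $\epsilon$, the function $G=w|g|^2$ therefore satisfies
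\begin{equation}\label{4.6}
G\ge\epsilon|g|/C,\qquad|\nabla_qG|\le CG/|g|\qquad\text{on }\Sigma.
\end{equation}

Define $a=1+b/G$ where $q\in\Sigma$, and $a=1$ in the rest of the plane. This function is smooth, and $aw|g|^2=w|g|^2+b$. So \eqref{4.2} holds.

Put $R=\alpha|g|^2$. Since $|dq/dx|\le1/(\alpha|g|)$, we get from \eqref{4.5} and \eqref{4.6}
\begin{equation}\label{4.7}
|a-1|+R|\nabla_xa|\le C\epsilon\,\omega(R),\qquad|\nabla_xR|\le2\qquad\text{in }\overline\Omega.
\end{equation}
In particular $|a-1|\le C\epsilon$, so $a>0$.

Consider a segment $[x,x']\subset\overline\Omega$ of length $\delta$. If $R(x)\le4\delta$, we use the bound for $|a-1|$ at both ends. Otherwise $R\ge2\delta$ on the segment, and we use the gradient bound. In both cases $|a(x)-a(x')|\le C\epsilon\omega(\delta)$. If the segment is not contained in $\overline\Omega$, we compare each end lying in $\Omega$ with the nearest point of $\partial\Omega$ on the segment, where $a=1$. This proves ii) for $h=a^{-1/3}$.

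\medskip
\noindent\textbf{The cost.}
On $\partial\Omega$ we have $\Delta y=cW$. Hence, with $q=e^{i\vartheta}$,
\[
J(\Omega,h)=\frac{c^2}2\int_{-\pi}^\pi W^2|g|\,d\vartheta.
\]
For $s_0\le s\le s'\le1/8$, we have
\[
P_{1-s}|g|\le\frac{Cs}{s+|\vartheta|}\le C\Big(\frac s{|\vartheta|}\Big)^{1/2},\qquad P_{1-s'}\le\frac{Cs'}{s'^2+\vartheta^2}.
\]
So $\int P_{1-s}P_{1-s'}|g|\,d\vartheta\le C(s/s')^{1/2}$. The density of $\nu$ at $s'$ is at most $\epsilon^2/s'$. Separating the contribution of $s=s'=s_0$, we conclude that
\[
J(\Omega,h)\le C\epsilon^2+C\int\int_s^\infty\Big(\frac s{s'}\Big)^{1/2}\epsilon^2\,\frac{ds'}{s'}\,d\nu(s)\le C\epsilon^2.\qedhere
\]
\end{proof}

Under the hypotheses of Theorem \ref{t2.1}, these pairs belong to $\mathcal O_\ell\times\mathcal H_\omega$ for small $\epsilon$. This completes the proof of that theorem. In particular, the optimal value is zero if only the bounds $m\le h\le M$ are imposed on the thickness.

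\begin{remark}
Both design variables are needed in Theorem \ref{t4.1}. Let $f=1$. For $h\equiv1$, Theorem \ref{t3.4} gives a positive lower bound on $\mathcal O_\ell$. For a fixed $\Omega$ and any smooth $h$ with $m\le h\le M$, subharmonicity gives $\int_\Omega w_+\le C_\Omega J^{1/2}$. The end of the proof of Theorem \ref{t3.4} then yields a positive lower bound again.
\end{remark}

\section{An example with small holes}

The minimal diameter of the holes cannot be removed from Theorem \ref{t3.4} ii), even if the number of holes is bounded and the thickness is one fixed smooth function.

\begin{proposition}
Let $f=1$, let $B$ be the unit disc and let $z_1,\dots,z_7$ be the roots of $z^7=1/2$. There is a positive $h\in\mathcal C^\infty(\mathbb R^2)$ such that the domains $\Omega_\delta=B\setminus\bigcup_i\overline{B_\delta(z_i)}$ satisfy $J(\Omega_\delta,h)=O(\delta\log^2\delta)$ as $\delta\to0$.
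\end{proposition}

\begin{proof}
The function
\[
w(z)=\frac14\Big(\log\Big|\frac{2-z^7}{1-2z^7}\Big|-1+|z|^2\Big)
\]
satisfies $\Delta w=1$ in $B\setminus\{z_1,\dots,z_7\}$, and $w(0)<0$. On $\partial B$ we have $w=0$ and $4\partial_{\mathbf n}w\le2-7/3<0$. So $w>0$ near the points $z_i$ and in an inner collar of $\partial B$. We take the collar so thin that $\Delta y_0=w$ has a solution there with zero Cauchy data on $\partial B$, by the Cauchy--Kovalevskaya theorem.

From a concentric disc whose boundary lies in the collar, remove small closed discs around the $z_i$, on which $w>0$. Let $U$ be the positive Green function of the resulting domain, with pole $0$. For small $t>0$, Hopf's lemma shows that $\Sigma=\{t\le U\le2t\}$ consists of eight rings on which $\nabla U\ne0$, the outer one lying in the collar. Also $w>0$ on $\{0<U\le3t\}$.

Let $\Psi$ be smooth and convex, zero below $t/2$ and affine above $3t$, with $\Psi''>0$ on $[t,2t]$. Let $y_1$ be $\Psi(U)$, extended by zero, with the logarithmic pole replaced by the potential of a smooth radial nonnegative bump of the same mass and small support. Then $\Delta y_1/w$ defines a smooth nonnegative function. It is positive on $\Sigma$ and vanishes near $\partial B$ and near the $z_i$.

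Choose $y_0$, smooth away from the $z_i$, with $\Delta y_0=w$ in $B\setminus\Sigma$, as follows. In the outer component, use the Cauchy solution. In the other components, use the Newtonian potential of $w$, corrected by affine functions so that $y_0$ and $\nabla y_0$ vanish at each $z_i$. Join these pieces smoothly across $\Sigma$.

For large $\Lambda$, the function $y=y_0+\Lambda y_1\in H^2_0(B)$ satisfies $\Delta y=aw$, where $a\ge1$ is smooth and equals $1$ near $\partial B$ and near the $z_i$. Put $h=a^{-1/3}$ in $B$ and $h=1$ outside. Near $z_i$, the function $y$ is a multiple of $|x-z_i|^2\log|x-z_i|$ plus a smooth function that is $O(|x-z_i|^2)$.

The state $y_\delta$ in $\Omega_\delta$ is the orthogonal projection of $y$ on $H^2_0(\Omega_\delta)$ for the energy scalar product. Comparing it with $y$ cut off in the discs $B_{2\delta}(z_i)$, we get
\[
\|y-y_\delta\|_{H^2(B)}\le C\delta|\log\delta|,\qquad\|D^2y_\delta\|_{L^2(B_{3\delta}(z_i))}\le C\delta|\log\delta|.
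\]
Near a smooth clamped boundary, the local $H^4$ norm of a function, hence its $\mathcal C^2$ norm, is bounded by the $L^2$ norms of the function and of its bilaplacian on a larger neighborhood \cite{ADN}. We apply this to $y_\delta$ near $z_i$, after rescaling by $\delta$ and using Poincar\'e's inequality. It gives $|\Delta y_\delta|\le C|\log\delta|$ on $\partial B_\delta(z_i)$. Applied to $y_\delta-y$ near $\partial B$, it gives $|\Delta y_\delta|\le C\delta|\log\delta|$ on $\partial B$, where $\Delta y=0$. The estimate for $J$ follows.
\end{proof}

\end{document}
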